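# A LOWER BOUND AND A SHARP APERTURE THRESHOLD FOR PRIMAL–DUAL CONE AFFINE SCALING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The primal–dual cone affine scaling algorithm of Berkelaar, Sturm and Zhang minimizes the duality gap over a scaled circular cone of aperture $\beta<1$. With $\beta=1/(2\sqrt n)$ and a well centered start, it reduces the gap of a semidefinite program of order $n$ by a factor $e^{-L}$ in $O(\sqrt nL)$ iterations. We show that substantially wider cones are slower in the worst case, whatever line search is used. For even $n$, $L\ge1$ and $n\beta^2\ge C_0(L+\ln n)$, where $C_0$ is an absolute constant, we construct a linear program with a starting point on the central path on which every choice of step lengths, common to primal and dual, needs $\Omega(n\beta L/\ln n)$ iterations. The iterates need not stay in any neighborhood of the central path. The bound is tight up to the factor $\ln n$. We also prove that full steps work for all problems and all admissible starting points if and only if $\beta\le1/\sqrt n$, that is, if and only if the cone is inscribed.

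**AMS subject classification:** 90C22, 90C51, 90C60.

**Key words.** Semidefinite Programming, Cone Affine Scaling, Iteration Lower Bounds.

## 1 Introduction

Affine scaling originates with Dikin [7], and several of its primal–dual versions are polynomial. Suppose that the duality gap is to be reduced by a factor $e^{-L}$ from a well centered start. For linear programming (LP), the method of Monteiro, Adler and Resende [11] does this in $O(nL^2)$ iterations, and that of Jansen, Roos and Terlaky [8] in $O(nL)$. De Klerk, Roos and Terlaky [10] carried both bounds over to semidefinite programming (SDP).

Cone affine scaling optimizes over a circular cone rather than an ellipsoid. It attains $O(\sqrt nL)$, as shown by Sturm and Zhang [16] for LP and by Berkelaar, Sturm and Zhang [3] for SDP. The width of the cone in [3] is governed by a parameter $\beta$, which we call the *aperture*. The search direction is defined for $\beta<1$, the cone is inscribed in the semidefinite cone for $\beta\le1/\sqrt n$, and the analysis covers full steps with $\beta\le1/(2\sqrt n)$. A full step from the central path removes a fraction of order $\beta$ of the gap. The obvious way to try to improve the algorithm is therefore to widen the cone and let a line search maintain feasibility.

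We show that this fails. Let $n$ be even, $L\ge1$ and $n\beta^2\ge C_0(L+\ln n)$. We construct an LP of order $n$ on which the method, started on the central path, needs
$$\Omega(n\beta L/\ln n)$$
iterations. The step lengths may be chosen with full knowledge of the problem. We only require that primal and dual use the same step length and that the iterates remain interior. For a cone of constant aperture, a constant reduction of the gap thus costs $\Omega(n/\ln n)$ iterations. Conversely, $O((1/\beta+n\beta)L)$ iterations suffice for every SDP started on the central path.

We also determine the exact range of the full step algorithm. For $\beta\le1/\sqrt n$ it converges from every interior point at which its direction is defined, and for each larger $\beta$ there is an example where it does not. The endpoint, which corresponds to the largest inscribed cone, needs an argument that couples two consecutive steps.

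There are several earlier lower bounds for interior point methods. Powell [14] gave an example on which Karmarkar's original algorithm takes order $n$ iterations. Todd and Ye [17] showed that long step primal–dual methods may need order $n^{1/3}$ iterations for a constant reduction of the gap. Bertsimas and Luo [4] proved that $O(\sqrt nL)$ is tight for certain potential reduction methods. Deza, Nematollahi and Terlaky [6] bent the central path by adding redundant constraints to the Klee–Minty cube [9]. With such cubes, Mut and Terlaky [12] obtained the bound $n^{1/2-\epsilon}$ for a constant reduction by a predictor–corrector method. The exponential bound of Allamigeon et al. [1] concerns iterates in a wide neighborhood and exponentially large $L$.

Our example borrows two known devices. One is repeated folding by absolute values, which underlies [9] and the construction of Ben-Tal and Nemirovski [2]. The other is a large block of identical variables, which plays the role of the repeated constraints in [6]. The analysis is different. Counting turns of the central path cannot give more than order $\sqrt nL$, because that many short steps follow the path. We show instead that the second order error of a step always falls on $O(\ln n)$ of the complementarity products, wherever the iterate is, and that a wide cone restores these products too slowly.

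Section 2 describes the algorithm. The example is built in Section 3 and the lower bound is proved in Section 4. Section 5 treats full steps, and Section 6 gives the upper bound for wide cones.

Throughout, $n\ge2$ and $X\bullet Z=\operatorname{tr}XZ$ for symmetric $X,Z$. The norm $\|\cdot\|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector, and $a_+=\max\{a,0\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

## 2 Cone affine scaling with step lengths

Let $\mathcal L$ be a linear space of symmetric matrices of order $n$, and let $X^0,Z^0\succ0$. A strictly feasible primal–dual SDP pair can be written as
$$\min\{X\bullet Z:\ X\in X^0+\mathcal L,\ Z\in Z^0+\mathcal L^\perp,\ X\succeq0,\ Z\succeq0\}.$$
A feasible pair is *interior* if $X,Z\succ0$. For such a pair, the Nesterov–Todd scaling [13] provides an invertible $P$ with
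$$PXP^{\rm T}=P^{-\rm T}ZP^{-1}=V,$$
where $V$ is positive diagonal and $V^2$ has the eigenvalues of $XZ$. Put
$$\mu=\frac{X\bullet Z}{n},\qquad \delta=\sqrt{1-\frac{(\operatorname{tr}V)^2}{n\|V\|^2}},\qquad \nu=\frac{\|V\|^2}{\operatorname{tr}V}=\sqrt{\frac{\mu}{1-\delta^2}}.$$
Thus $\delta$ is the sine of the angle between $V$ and $I$, and $\delta=0$ on the central path. An interior pair is *admissible* if $\delta<\beta$.

The subproblem of [3] minimizes the gap over the scaled pairs $(\bar X,\bar Z)$ that satisfy the linear constraints and
$$\operatorname{tr}\bar X+\operatorname{tr}\bar Z\ge\sqrt{(2-\beta^2)n}\,\sqrt{\|\bar X\|^2+\|\bar Z\|^2}.$$
For $\delta<\beta<1$, define
$$\theta=\sqrt{\frac{\beta^2-\delta^2}{2-\beta^2-\delta^2}},\qquad t=\frac{(1-\theta)\operatorname{tr}V}{n(1-\beta^2)}.$$
Figure 1 describes a step of length $\lambda$. By [3, Lemma 3.1], the *full step* $\lambda=1$ solves the subproblem. In the notation of [3], $\theta=1/\gamma$ and $D=2\lambda D_v$.

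> **Given:** an admissible pair $(X,Z)$ and a step length $\lambda>0$.
>
> 1. Compute $P$, $V$ and $D=\lambda\,(tI-(1+\theta)V)$.
> 2. Decompose $D=D_x+D_z$, with $D_x\in P\mathcal LP^{\rm T}$ and $D_z\perp P\mathcal LP^{\rm T}$.
> 3. Set $\bar X=V+D_x$ and $\bar Z=V+D_z$.
> 4. Return $X^+=P^{-1}\bar XP^{-\rm T}$ and $Z^+=P^{\rm T}\bar ZP$.

*Figure 1: One step of cone affine scaling.*

The step does not depend on the choice of $P$. It commutes with changes of variables $(X,Z)\mapsto(QXQ^{\rm T},Q^{-\rm T}ZQ^{-1})$, with multiplication of both matrices by a positive number, and with the interchange of primal and dual. Quantities at the new pair carry a superscript $+$.

**Lemma 2.1** *Let $\alpha=2\lambda\theta/(1+\theta)$ and $\eta=\lambda(1+\theta^2)/(1+\theta)$. Then*
$$t=\frac{1+\theta^2}{1+\theta}\,\nu,\qquad D=-\alpha V+\eta(\nu I-V),\qquad \mu^+=(1-\alpha)\mu. \tag{1}$$
*Moreover, $\theta\le\beta$ and $\alpha\le2\beta\eta$. If $\delta\le\beta/2$, then $\alpha\ge\beta\eta/2$. If $\alpha\le1/5$, then*
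$$\sqrt{1-\alpha}\ge1-\alpha/2-\eta/5. \tag{2}$$

**Proof:** We have $(1-\delta^2)/(1-\beta^2)=(1+\theta^2)/(1-\theta^2)$ and $\operatorname{tr}V=n(1-\delta^2)\nu$. This gives the formula for $t$, and the formula for $D$ follows from $\alpha+\eta=\lambda(1+\theta)$. Since $D_x\perp D_z$ and $V\perp\nu I-V$, the gap changes by $V\bullet D=-\alpha n\mu$.

Next, $(\beta^2-\delta^2)/2\le\theta^2\le\beta^2$, and $\alpha/\eta=2\theta/(1+\theta^2)$ lies between $\theta$ and $2\theta$. Finally, $\sqrt{1-\alpha}\ge1-\alpha/2-\alpha^2/2$, and $\alpha^2/2\le\alpha\eta\le\eta/5$ when $\alpha\le1/5$. □

So $\alpha$ measures the progress of a step and $\eta$ measures its centering. As long as $\delta\le\beta/2$, their ratio is of order $\beta$, and no choice of $\lambda$ changes it.

## 3 A folded linear program

### 3.1 Construction

Let $n=2N$ and $L\ge1$, and put
$$a_i=n(5/8)^i,\qquad b_i=a_i+a_{i+1}\qquad(i\ge0).$$
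Let $k$ be the least index with $b_k\le e^{-L/2}/n$. Then $k=O(L+\ln n)$. In Sections 3 and 4 we assume that
$$n\beta^2\ge C_0(L+\ln n) \tag{3}$$
for a sufficiently large absolute constant $C_0$. This makes $n$ large, and it makes
$$\zeta:=\frac1\beta\sqrt{\frac kN}$$
smaller than any absolute constant that we need. Note that $\sqrt{k/N}\le\zeta$.

The variables are $x,z\in\mathbb R^N$. The indices $1,\dots,k$ form the *chain*, and the other $M=N-k$ indices form the *bulk*. Abbreviate
$$x_0=\frac1{\sqrt M}\sum_{i>k}x_i,\qquad z_0=\frac1{\sqrt M}\sum_{i>k}z_i,\qquad p_i=x_i+z_i,\qquad s_i=x_i-z_i\quad(0\le i\le k).$$
Let $\mathcal F$ be the affine space defined by the $N$ equations
$$s_1=p_0-a_1,\qquad s_{i+1}=p_i-b_i\ \ (1\le i<k),\qquad s_0=p_k,\qquad z_{k+1}=\dots=z_N. \tag{4}$$
For positive variables we have $p_i=\sqrt{s_i^2+4x_iz_i}$. Each link of the chain is thus a fold $s\mapsto|s|-b_i$, rounded off by the product $x_iz_i$.

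Every direction $(\Delta x,\Delta z)$ of $\mathcal F$ satisfies
$$4\,\Delta x^{\rm T}\Delta z=\sum_{i=0}^k\big((\Delta p_i)^2-(\Delta s_i)^2\big)=0, \tag{5}$$
because the $\Delta s_i$ are a cyclic shift of the $\Delta p_i$. Let $\mathcal L$ consist of the matrices $\operatorname{Diag}(\Delta x,\Delta z)$ for these directions. By polarization of (5), the matrices $\operatorname{Diag}(\Delta z,\Delta x)$ lie in $\mathcal L^\perp$. Both families have dimension at least $N$, so the second is exactly the set of diagonal matrices in $\mathcal L^\perp$.

We call $(x,z)\in\mathcal F$ a *regular point* if $x,z>0$, $x_{k+1}=\dots=x_N$, and $\mu=x^{\rm T}z/N\le1$. We identify it with the pair
$$X=\operatorname{Diag}(x,z),\qquad Z=\operatorname{Diag}(z,x).$$

**Lemma 3.1** *There is a regular point with $x_iz_i=1$ for $1\le i\le N$. If it is taken as $(X^0,Z^0)$, then every sequence of interior iterates generated from it consists of regular points.*

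**Proof:** Given $p_0\ge0$, define $s_1,p_1,\dots,s_k,p_k$ by (4) and $p_i=\sqrt{s_i^2+4}$, and let $f(p_0)=\sqrt{p_k^2+4M}$. The function $f(p_0)-p_0$ is continuous and positive at $0$. As $p_0\to\infty$, it tends to $-(a_1+b_1+\dots+b_{k-1})$. So $f$ has a fixed point. With $s_0=p_k$ we get $x_0z_0=M$, and we give the bulk variables the values $x_0/\sqrt M$ and $z_0/\sqrt M$.

Consider a step from a regular point. Since $D$ and $\mathcal L$ are diagonal, the displacements are $\operatorname{Diag}(\Delta x,\Delta z)$ and $\operatorname{Diag}(\Delta z',\Delta x')$, where $(\Delta x,\Delta z)$ and $(\Delta x',\Delta z')$ are directions of $\mathcal F$. Write $V=\operatorname{Diag}(v,v)$ and $D=\operatorname{Diag}(d,d)$. The two directions are uniquely determined by
$$z_i\Delta x_i+x_i\Delta z_i'=v_id_i=z_i\Delta x_i'+x_i\Delta z_i\qquad(1\le i\le N).$$
This system is invariant under the interchange of the two directions and under permutations of the bulk. Hence the directions coincide and are constant on the bulk. By (1), $\mu$ decreases. □

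Our example is the problem given by $\mathcal L$ and this $(X^0,Z^0)$. It is an LP, and the starting pair lies on its central path with $\mu=1$.

### 3.2 Propagation along the chain

At a regular point, $v_i=\sqrt{x_iz_i}$ for $1\le i\le N$. We add the notation $v_0=\sqrt M\,v_N$ and $d_0=\sqrt M\,d_N$. Then
$$p_i^2=s_i^2+4v_i^2\quad(0\le i\le k),\qquad \sum_{i=0}^kv_i^2=N\mu,\qquad\sum_{i=0}^kv_id_i=-\alpha N\mu. \tag{6}$$

**Lemma 3.2** *At a regular point, $|s_1|\le b_0$ and $p_0\le2b_k+2\sqrt{N\mu}$. Moreover, for $1\le\ell\le k$,*
$$p_\ell\le2b_\ell+2\Big(\sum_{i=1}^{\ell}\big(v_i-\tfrac35b_i\big)_+^2\Big)^{1/2}. \tag{7}$$

**Proof:** Let $f_0=(p_0-b_0)_+$, and define $f_i\ge0$ by $f_i^2=f_{i-1}^2+4(v_i-\frac35b_i)_+^2$. Since $a_1\le b_0$, we have $|s_1|\le b_0+f_0$. Suppose that $|s_i|\le b_{i-1}+f_{i-1}$. As $b_{i-1}=\frac85b_i$, the triangle inequality in the plane gives
$$p_i=\|(s_i,2v_i)\|\le\|(\tfrac85b_i,\tfrac65b_i)\|+f_i=2b_i+f_i .$$
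For $i<k$ it follows that $|s_{i+1}|=|p_i-b_i|\le b_i+f_i$. By induction, $p_i\le2b_i+f_i$ along the whole chain. Therefore
$$p_0=\|(p_k,2v_0)\|\le2b_k+f_0+2\sqrt{N\mu}<b_0+f_0 .$$
This forces $f_0=0$, and all three assertions follow. □

Now consider a step between two regular points. For $0\le i\le k$ put
$$\omega_i=p_i^+-p_i,\qquad c_i=s_i/p_i,\qquad\sigma_i=2v_i/p_i,$$
so that $c_i^2+\sigma_i^2=1$. Let $\hat d=(d_1,\dots,d_k)$. We have
$$2v_id_i=2(z_i\Delta x_i+x_i\Delta z_i)=p_i\Delta p_i-s_i\Delta s_i .$$
By (4), this means that
$$\omega_0=c_0\omega_k+\sigma_0d_0,\qquad\omega_i=c_i\omega_{i-1}+\sigma_id_i\quad(1\le i\le k). \tag{8}$$
Lemma A.2 in the Appendix now yields
$$\Big|\omega_\ell-\omega_h\prod_{h<i\le\ell}c_i\Big|\le\|\hat d\|\qquad(0\le h\le\ell\le k). \tag{9}$$
Expanding $x_i^+z_i^+$ gives
$$(v_i^+)^2=v_i^2+v_id_i-\tfrac14(\omega_{i-1}^2-\omega_i^2)\qquad(1\le i\le k). \tag{10}$$
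Finally, the positive numbers $v_ix_i^+/x_i$ and $v_iz_i^+/z_i$ have product $(v_i^+)^2$ and sum $2v_i+d_i$. Hence
$$v_i^+\le v_i+d_i/2. \tag{11}$$

By (10), a link that damps the displacement $\omega$ pays for it out of its own product $x_iz_i$. The next lemma shows that damping cannot be avoided, however small the products are. This is what replaces a neighborhood assumption.

**Lemma 3.3** *Let $0\le h<\ell\le k$, and suppose that $|c_i|\ge4/5$ for $1\le i\le h$. Then*
$$|\omega_\ell|\le\tfrac45|\omega_h|+\|\hat d\|+2b_\ell .$$

**Proof:** If $|c_i|<4/5$ for some $h<i\le\ell$, the claim follows from (9).

Otherwise $|c_i|\ge4/5$ for all $1\le i\le\ell$. Then $|s_i|\le b_{i-1}$ implies $p_i\le\frac54b_{i-1}=2b_i$, and for $i<\ell$ this implies $|s_{i+1}|\le b_i$. Starting from $|s_1|\le b_0$, we obtain
$$p_i\le2b_i,\qquad v_i=\sigma_ip_i/2\le\tfrac35b_i\qquad(1\le i\le\ell).$$
By (11), $(v_i^+-\frac35b_i)_+\le|d_i|/2$. Applying (7) at the new point gives $p_\ell^+\le2b_\ell+\|\hat d\|$. So both $p_\ell$ and $p_\ell^+$ lie in $[0,2b_\ell+\|\hat d\|]$, which bounds their difference. □

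## 4 The lower bound for wide cones

In this section a step may use any aperture in $[\beta,1)$ and any length $\lambda>0$ that leads to an interior pair. We will show by induction that
$$v_i\le2\sqrt\mu\qquad(1\le i\le k). \tag{12}$$

Suppose that (12) holds. Since also $v_N\le\sqrt{N\mu/M}\le2\sqrt\mu$, we have
$$\delta\|V\|\le\|V-v_NI\|\le2\sqrt{2k\mu}.$$
Thus $\delta\le2\zeta\beta\le\beta/2$. The next step is therefore defined, and by Lemma 2.1,
$$\beta\eta/2\le\alpha\le2\eta,\qquad\nu^2\le\tfrac43\mu. \tag{13}$$

Only a short part of the chain matters at a given level of the gap. For $\bar\mu\in[e^{-L},1]$, let $h$ be the largest index with $a_h\ge8\sqrt{N\bar\mu}$, and let $\ell$ be the least index with $b_\ell\le\sqrt{\bar\mu}/n$. Then $0\le h<\ell\le k$. We define
$$K=\ell-h=O(\ln n),\qquad W=\sum_{h<i\le\ell}v_i^2 .$$

**Lemma 4.1** *Consider a step from a regular point that satisfies (12), with $e^{-L}\le\mu\le\bar\mu$. Then*
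$$W^+\le W+\frac{K\eta\mu}{3}-\frac{\alpha^2N\mu}{24}+\frac{5\bar\mu}{n^2}. \tag{14}$$

**Proof:** Let $\tau=\alpha\sqrt{N\mu}$. By (1), (12) and (13), we have $|d_i|\le2(\alpha+\eta)\sqrt\mu\le6\alpha\sqrt\mu/\beta$ on the chain. Hence $\|\hat d\|\le6\zeta\tau$.

We first estimate the displacement that enters the chain. From (6) and (12),
$$v_0=(1+O(\zeta))\sqrt{N\mu},\qquad d_0=-(1+O(\zeta))\tau .$$
By (7), $p_k\le2\sqrt\mu/n+4\sqrt{k\mu}$. So $c_0=p_k/p_0\le p_k/(2v_0)=O(\zeta)$, and $\sigma_0=1+O(\zeta)$. By (9), $|\omega_k|\le|\omega_0|+\|\hat d\|$. The first equation in (8) therefore gives
$$|\omega_0|=(1+O(\zeta))\tau .$$

Next we show that the first $h$ links pass this displacement on. Let $\Lambda=8\sqrt{N\bar\mu}$, $y_0=p_0$, and $y_i=p_i-a_i$ for $i\ge1$. Then $s_i=y_{i-1}-a_i$ for $1\le i\le k$, and $0\le y_0\le3\Lambda/8$ by Lemma 3.2. If $1\le i\le h$ and $|y_{i-1}|\le\Lambda/2$, then $p_i\ge-s_i\ge\Lambda/2$, and
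$$0\le y_i+y_{i-1}=p_i+s_i=\frac{4v_i^2}{p_i-s_i}\le\frac{4v_i^2}{\Lambda}.$$
The terms $4v_i^2/\Lambda$ sum to at most $\Lambda/16$. By induction, $|y_i|\le\Lambda/2$ and $p_i\ge\Lambda/2$ for $1\le i\le h$. With (12) this gives $\sum_{i=1}^h\sigma_i^2\le k/N$, and so $\prod_{i=1}^hc_i^2\ge1-k/N$. In particular, the hypothesis of Lemma 3.3 holds. From (9) and that lemma,
$$|\omega_h|=(1+O(\zeta))\tau,\qquad|\omega_\ell|\le(\tfrac45+O(\zeta))\tau+2b_\ell .$$
Using $(a+b)^2\le\frac54a^2+5b^2$, we find for small $\zeta$ that
$$\omega_h^2-\omega_\ell^2\ge\tau^2/6-20b_\ell^2 .$$

Finally, $v_id_i\le\eta v_i(\nu-v_i)\le\eta\nu^2/4\le\eta\mu/3$. Summing (10) over $h<i\le\ell$ gives (14). □

**Lemma 4.2** *Every step taken from an iterate with $\mu\ge e^{-L}$ has $\alpha\le1/5$, and (12) holds before and after it.*

**Proof:** The starting point satisfies (12). Suppose that the current iterate does, and apply (14) with $\bar\mu=\mu$. We have $W^+\ge0$, $W\le4K\mu$, $K\le k$ and $\alpha\ge\beta\eta/2$. Hence $\eta^2\beta^2N\lesssim k(1+\eta)$, that is, $\eta^2\lesssim\zeta^2(1+\eta)$. For small $\zeta$ this gives $\eta\le1/10$ and $\alpha\le1/5$.

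Now (11), (1), the bound $\nu\le1.2\sqrt\mu$ and (2) give
$$v_i^+\le\Big(1-\frac{\alpha+\eta}2\Big)v_i+\frac{\eta\nu}2\le2\sqrt\mu\Big(1-\frac\alpha2-\frac\eta5\Big)\le2\sqrt{\mu^+}$$
for $1\le i\le k$. □

It remains to add up (14) along a run.

**Theorem 4.3** *There is an absolute constant $C_0$ with the following property. Let $n$ be even, $0<\beta<1$, $L\ge1$ and $n\beta^2\ge C_0(L+\ln n)$. Run cone affine scaling on the LP of Section 3 from its central starting pair. In each iteration allow any aperture in $[\beta,1)$ and any step length $\lambda>0$ that keeps the pair interior. Then $\Omega(n\beta L/\ln n)$ iterations are needed to reduce the duality gap by a factor $e^{-L}$.*

**Proof:** Divide the run into phases. A phase that starts with $\mu=\bar\mu$ ends at the first iterate with $\mu\le\bar\mu/2$. As long as Lemma 4.2 applies, it ends with $\mu>\frac25\bar\mu>\bar\mu/e$. So at least $\lfloor L\rfloor\ge L/2$ phases are completed before $\mu$ reaches $e^{-L}$.

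Consider one of these phases, with steps $\alpha_1,\dots,\alpha_T$. Since $1/e\le\prod_j(1-\alpha_j)\le1/2$, we have
$$\tfrac12\le\sum_j\alpha_j\le1 .$$
If $T>n^2$, the phase is certainly long enough. Otherwise, sum (14) over the phase with $\bar\mu$ fixed. Initially $W\le4K\bar\mu$, and at the end $W\ge0$. Each step starts with $\bar\mu/2<\mu\le\bar\mu$ and has $\eta_j\le2\alpha_j/\beta$. Therefore
$$\frac N{48}\sum_j\alpha_j^2\le4K+\frac{2K}{3\beta}+5\lesssim\frac{\ln n}\beta .$$
By the Cauchy–Schwarz inequality,
$$T\ge\frac{(\sum_j\alpha_j)^2}{\sum_j\alpha_j^2}\gtrsim\frac{n\beta}{\ln n}.$$
Adding up over the phases proves the theorem. □

## 5 The threshold for full steps

We return to general SDP, with a fixed aperture and $\lambda=1$.

### 5.1 One step

For a full step,
$$\bar X+\bar Z=tI+(1-\theta)V \tag{15}$$
and
$$\|\bar X-tI\|^2+\|\bar Z-tI\|^2=\|V-tI\|^2+\theta^2\|V\|^2=n\beta^2t^2. \tag{16}$$
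The first equality in (16) follows from $D_x\perp D_z$ and $V+D-tI=-\theta V$. The second follows from $(1+\theta^2)\|V\|^2=(1+\theta)\,t\operatorname{tr}V$ and the definition of $t$. If $n\beta^2\le1$, then (16) shows that $\bar X,\bar Z\succeq0$.

**Lemma 5.1** *Let $n\beta^2\le1$, and take a full step from an admissible pair, normalized so that $t=1$. Let $r_1\le\dots\le r_n$ be the square roots of the eigenvalues of $\bar X\bar Z$. Then:*

1. *$2r_1^2\ge(1-\theta)^2\lambda_{\min}(V)^2+1-n\beta^2$.*
2. *$n(\beta^2-(\delta^+)^2)\ge\frac12\min\{n\beta^2,r_1\}$.*
3. *If $r_1<1/2$, then $\sum_{i\ge2}(1-r_i)^2\le r_1^2$.*
4. *One of $\bar X,\bar Z$ has an eigenvalue at most $4r_1^2$, and the other lies within distance $3r_1$ of $I$.*

*In particular, the new pair is admissible.*

**Proof:** Let $0<g_1\le\dots\le g_n$ be the eigenvalues of $\bar X+\bar Z-I=(1-\theta)V$. Expanding (16) gives
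$$n\beta^2=\|\bar X+\bar Z-I\|^2+n-2\bar X\bullet\bar Z=\sum_i\psi_i,\qquad\psi_i:=g_i^2+1-2r_i^2 .$$
Lemma A.1 gives $g_i\ge2r_i-1$. Hence
$$\psi_i\ge2(1-r_i)^2\ \text{ if }r_i\ge\tfrac12,\qquad\psi_i\ge1-2r_i^2\ge(1-r_i)^2+\tfrac12r_i\ \text{ if }r_i\le\tfrac12. \tag{17}$$
All $\psi_i$ are nonnegative, so $\psi_1\le n\beta^2$. This is statement 1. It shows that $r_1>0$, so the new pair is interior.

The distance from $I$ to the line spanned by $V^+$ is $\sqrt n\,\delta^+$, so $n(\delta^+)^2\le\sum_i(1-r_i)^2$. By (17), this sum is at most $n\beta^2/2$ if $r_1\ge1/2$, and at most $n\beta^2-r_1/2$ otherwise. This proves statement 2.

If $r_1<1/2$, then $\sum_{i\ge2}\psi_i\le1-\psi_1\le2r_1^2<1/2$. By (17), we get $r_i>1/2$ for $i\ge2$, and statement 3 follows.

For statement 4, assume by symmetry that $\lambda_{\min}(\bar X)\ge\lambda_{\min}(\bar Z)$. By (16), $\lambda_{\min}(\bar X)\ge1-1/\sqrt2>1/4$. Since $\lambda_{\min}(\bar X)\lambda_{\min}(\bar Z)\le r_1^2$, we get $\lambda_{\min}(\bar Z)\le4r_1^2$. Using (16) again,
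$$\|\bar X-I\|^2\le1-(1-\lambda_{\min}(\bar Z))^2\le8r_1^2,$$
as required. □

For $n\beta^2\le1$ the algorithm therefore generates an infinite sequence of admissible pairs $(X^j,Z^j)$. Put
$$m_j=\lambda_{\min}(V_j)/\sqrt{\mu_j}\in(0,1].$$
Since $\delta_j,\theta_j\le1/\sqrt2$, formula (1) gives $t_j\asymp\sqrt{\mu_j}\asymp\sqrt{\mu_{j+1}}$. From (16) we also get $\theta^2\|V\|^2\le2t\lambda_{\min}(V)$. Together with statements 1 and 2, this shows that
$$m_j\lesssim m_{j+1}\quad(j\ge0),\qquad\min\{n\beta^2,m_j\}\lesssim n\theta_j^2\lesssim m_j\quad(j\ge1). \tag{18}$$

### 5.2 Two steps

When $n\beta^2=1$, the estimates (18) would allow $m_j$ and $\theta_j$ to decay geometrically, and the gap would then not tend to zero. We exclude this by using the orthogonality of one dual step to the *next* primal step.

**Lemma 5.2** *If $n\beta^2\le1$, then $m_j\lesssim m_{j+2}^{3/2}$ for all $j\ge1$.*

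**Proof:** It suffices to treat $j=1$. Write $m=m_3$. As $m_1\le1$, we may assume that $m$ is below a small absolute constant. Then $m_1\lesssim m_2\lesssim m$ are small as well, and $n\beta^2\ge1/2$ by statement 1 of Lemma 5.1. So (18) gives $n\theta_1^2\asymp m_1$ and $n\theta_2^2\asymp m_2$.

Scale so that $X^1=Z^1=V_1$ and $t_1=1$. Let $V=V_2$ and $v=\lambda_{\min}(V)\asymp m_2$. By statement 4, after interchanging primal and dual if necessary, $\|X^2-I\|\le3v$. By (15),
$$(1-\theta_1)Z^1=Z^2+(X^2-I).$$

Change variables by $(X^2)^{-1/2}$ followed by an orthogonal matrix, so that the second iterate becomes $(I,VV)$ with $V=\operatorname{Diag}(v,V')$. The transformation and its inverse have spectral norm at most 2. In the new variables,
$$H:=(1-\theta_1)(Z^1-Z^2)=\theta_1VV+E,\qquad\|E\|\lesssim v,\qquad\lambda_{\min}(Z^1)\gtrsim m_1 .$$
Also $\|V'-I\|\le v$, by statement 3. If $\lambda_{\min}(Z^1)\le2v^2$, then $m_1\lesssim m^2$ and we are done. So we may assume that
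$$m_1\lesssim H_{11}\lesssim v .$$

Let $(\bar X,\bar Z)$ be the third iterate in the scaling of the second, and put $G=V-\bar X$. Then $X^2-X^3=V^{-1/2}GV^{-1/2}$, and this matrix is orthogonal to $H$. Partition all matrices after the first row and column, and mark trailing blocks with a prime. Orthogonality reads
$$0=\frac{H_{11}G_{11}}{v}+\frac2{\sqrt v}H_{21}^{\rm T}(V')^{-1/2}G_{21}+H'\bullet\big((V')^{-1/2}G'(V')^{-1/2}\big). \tag{19}$$
We now apply statement 4 to the second step, noting that $t_2\asymp1$. There are two cases.

*Case 1: $\bar X=t_2I+F$ with $\|F\|\lesssim m$.* Then $G=V-t_2I-F$. So $G_{11}\le-t_2/2$, and the first term of (19) has absolute value $\Omega(m_1/v)$. The second term is $O(\sqrt v\,m)$. We have $\|G\|\lesssim1$ by (16), and $\|H\|\lesssim\theta_1\sqrt n+v\lesssim\sqrt m$. So the third term is $O(\sqrt m)$. It follows that $m_1\lesssim v\sqrt m\lesssim m^{3/2}$.

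*Case 2: $\bar Z=t_2I+F$ with $\|F\|\lesssim m$, and $\xi:=\lambda_{\min}(\bar X)\lesssim m^2$.* By (15), $\bar X=(1-\theta_2)V-F$ and $G=\theta_2V+F$. The second term of (19) is again $O(\sqrt v\,m)$.

The matrix $\bar X-\xi I$ is singular, and $\bar X'-\xi I\succeq I/5$. So the Schur complement vanishes, which gives
$$\bar X_{11}=\xi+F_{21}^{\rm T}(\bar X'-\xi I)^{-1}F_{21}\lesssim m^2 .$$
Hence $G_{11}\ge-O(m^2)$. As $0<H_{11}\lesssim v$, the first term of (19) is at least $-O(m^2)$. The third term equals
$$\theta_1\theta_2\|V'\|^2+O(\theta_1\sqrt n\,m+\theta_2\sqrt n\,v+vm)=\theta_1\theta_2\|V'\|^2+O(m^{3/2}).$$
Since $\theta_1\theta_2\|V'\|^2\gtrsim\sqrt{m_1m_2}\gtrsim m_1$, equation (19) gives $m_1\lesssim m^{3/2}$. □

**Theorem 5.3** *Let $n\ge2$ and $0<\beta<1$.*

1. *If $\beta\le1/\sqrt n$, then for every SDP and every admissible starting pair, all full step iterates are admissible. For $L\ge1$, the gap is reduced by a factor $e^{-L}$ within $O(L/\beta+\ln\ln(3/m_0))$ iterations.*
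2. *If $\beta>1/\sqrt n$, there is an SDP with one equality constraint and an admissible pair from which the full step leaves the semidefinite cone. If $\beta>\sqrt{2/(n+1)}$, the pair can be chosen on the central path.*

**Proof:** Let $C\ge1$ be a constant for which Lemma 5.2 holds. Then $C^2m_{j+2}\ge(C^2m_j)^{2/3}$ for $j\ge1$, and $m_1,m_2\gtrsim m_0$. So after $O(1+\ln\ln(3/m_0))$ iterations, $m_j\ge1/(eC^2)$ holds for all remaining $j$. From then on $\theta_j\gtrsim\beta$ by (18), and
$$\frac{\mu_{j+1}}{\mu_j}=\frac{1-\theta_j}{1+\theta_j}\le e^{-2\theta_j}.$$
This proves the first part.

For the second part, take $X^0=Z^0=V$ diagonal, and compute $D$ from $V$. Let $E_{11}=\operatorname{Diag}(1,0,\dots,0)$. The matrices
$$D_x=\tfrac12(D-\|D\|E_{11}),\qquad D_z=\tfrac12(D+\|D\|E_{11})$$
are orthogonal. They are therefore the components of $D$ for the problem with $\mathcal L=\{D_z\}^\perp$. For this problem,
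$$X^+_{11}=V_{11}-\tfrac12(\|D\|-D_{11}).$$

Take $V=\operatorname{Diag}(\epsilon,1,\dots,1)$ and let $\epsilon\downarrow0$. Then $\delta\to1/\sqrt n<\beta$, $\nu\to1$, and $\alpha$ has a positive limit. By (1), $D_{22}$ has a nonzero limit, so $\|D\|-D_{11}$ has a positive limit. Hence $X_{11}^+<0$ for small $\epsilon$.

For $V=I$ we have $D=-\alpha I$ and $X^+_{11}=(1-\theta\sqrt n)/(1+\theta)$, where $\theta^2=\beta^2/(2-\beta^2)$. This is negative when $\beta^2>2/(n+1)$. □

## 6 Complexity as a function of the aperture

Beyond the threshold of Theorem 5.3, short steps come within a factor $O(\ln n)$ of the lower bound.

**Lemma 6.1** *Let $1/\sqrt n<\beta<1$, and start from an interior pair of any SDP with $\delta\le1/(4\sqrt n)$. Choose each step length so that $\eta=1/(100n\beta^2)$. Then $\lambda\le1$, all iterates are admissible, and the gap is reduced by a factor $e^{-L}$ within $\lceil200n\beta L\rceil$ iterations.*

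**Proof:** We show that a step leads to an interior pair with $\delta^+\le1/(4\sqrt n)$. This suffices, because then $\delta\le\beta/4$ throughout, so that $\alpha\ge\beta\eta/2=1/(200n\beta)$. Also $\lambda\le2\eta<1$.

Normalize $\mu=1$. The distance from $V$ to the multiples of $I$ is $\sqrt n\,\delta\le1/4$, and it is attained at $\sqrt{1-\delta^2}\,I$. So $\lambda_{\min}(V)>0.73$. By Lemma 2.1,
$$\|D\|^2=n\alpha^2+\frac{n\eta^2\delta^2}{1-\delta^2}\le5n\beta^2\eta^2=\frac\eta{20},$$
and in particular $\|D\|<0.03$. Thus $\bar X,\bar Z\succ0$, and
$$U:=\tfrac12(\bar X+\bar Z)=\Big(1-\frac{\alpha+\eta}2\Big)V+\frac{\eta\nu}2I\succeq0.7\,I .$$

Let $u$ and $r$ be the ordered eigenvalue vectors of $U$ and $V^+$. By Lemma A.1 and $\|\bar X-\bar Z\|=\|D\|$,
$$\|u-r\|\le\sum_i(u_i-r_i)\le\frac1{0.7}\sum_i(u_i^2-r_i^2)=\frac{\|D\|^2}{2.8}\le\frac\eta{56}.$$
The distance from $V^+$ to the multiples of $I$ therefore satisfies
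$$\sqrt{n\mu^+}\,\delta^+\le\frac14\Big(1-\frac{\alpha+\eta}2\Big)+\frac\eta{56}\le\frac14\sqrt{\mu^+},$$
where the last inequality uses (2). □

Let $T(n,\beta,L)$ be the number of iterations with aperture $\beta$ needed to reduce the gap by a factor $e^{-L}$, when the step lengths in $(0,1]$ are chosen optimally subject to the iterates being admissible. The worst case is taken over all SDPs of order $n$ and all starting pairs on the central path.

**Theorem 6.2** *Let $n$ be even, $0<\beta\le1/2$ and $1\le L\le\max\{\ln n,\ n\beta^2/(2C_0)\}$. Then*
$$\Big(\frac1\beta+\frac{n\beta}{\ln n}\Big)L\ \lesssim\ T(n,\beta,L)\ \lesssim\ \Big(\frac1\beta+n\beta\Big)L .$$

**Proof:** The upper bound follows from Theorem 5.3 with $m_0=1$, and from Lemma 6.1.

For $\lambda\le1$ we have $1-\alpha\ge(1-\beta)/(1+\beta)\ge e^{-3\beta}$, so $T\ge L/(3\beta)$. If $n\beta^2<2C_0\ln n$, then $n\beta/\ln n\lesssim1/\beta$, and the lower bound follows. Otherwise (3) holds, and Theorem 4.3 supplies the second term. □

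## 7 Concluding remarks

For even $n$ and $1\le L\le\ln n$, Theorem 6.2 covers every aperture up to $1/2$. In this setting no fixed aperture and no choice of step lengths in $(0,1]$ improves the worst case bound of [3] by more than a factor $O(\sqrt{\ln n})$. A bound of $O(\sqrt nL)$ is possible only if $1\lesssim\beta\sqrt n\lesssim\ln n$.

We have not determined whether the factor $\ln n$ in the lower bound can be removed. The threshold $1/\sqrt n$ in Theorem 5.3 is exact over all admissible starting pairs. For starts on the central path, we only show that full steps work for $\beta\le1/\sqrt n$ and can fail for $\beta>\sqrt{2/(n+1)}$.

Theorem 4.3 does not cover different primal and dual step lengths, which would break the symmetry in Lemma 3.1. Nor does it apply to the method of Renegar and Sondjaja [15], which uses primal scaling and circular cones that contain the semidefinite cone, and which attains a square root bound.

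## A Technical Lemmas

**Lemma A.1** *Let $X,Z\succeq0$. Let $r_1\le\dots\le r_n$ be the square roots of the eigenvalues of $XZ$, and let $u_1\le\dots\le u_n$ be the eigenvalues of $(X+Z)/2$. Then $r_i\le u_i$ for all $i$, and*
$$\sum_i(u_i^2-r_i^2)=\tfrac14\|X-Z\|^2 .$$

**Proof:** Bhatia and Kittaneh [5] proved that, for square matrices $A,B$ and every $i$, the $i$-th singular value of $A^{\rm T}B$ is at most the $i$-th singular value of $(AA^{\rm T}+BB^{\rm T})/2$. Taking $A=X^{1/2}$ and $B=Z^{1/2}$ gives $r_i\le u_i$. The sum equals $\frac14\|X+Z\|^2-X\bullet Z=\frac14\|X-Z\|^2$. □

**Lemma A.2** *Suppose that $\omega_i=c_i\omega_{i-1}+\sigma_id_i$ and $c_i^2+\sigma_i^2=1$ for $h<i\le\ell$. Then*
$$\Big|\omega_\ell-\omega_h\prod_{h<i\le\ell}c_i\Big|\le\Big(\sum_{h<i\le\ell}d_i^2\Big)^{1/2}.$$

**Proof:** Put $\pi_i=\prod_{i<j\le\ell}c_j$. Solving the recursion gives
$$\omega_\ell-\pi_h\omega_h=\sum_{h<i\le\ell}\sigma_i\pi_id_i .$$
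The numbers $\sigma_i^2\pi_i^2=\pi_i^2-\pi_{i-1}^2$ sum to $1-\pi_h^2\le1$. The claim follows from the Cauchy–Schwarz inequality. □
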